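# Optimal Error Bounds for Data Rectification in Sequential Recommendation without Oracle Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Distractions corrupt the input-target pairs on which sequential recommender systems (SRSs) are trained. Sun et al. (NeurIPS 2023) bound the error of rectifying a target by $C(O(\epsilon+\xi_1))^\lambda+C(O(\epsilon+\xi_2))^\lambda+C(O(\epsilon))^\lambda$. Here $\epsilon$ is the prediction error of the SRS, and $\xi_1,\xi_2$ are distances to two unknown thresholds. We show that these distances are typically at least of the order of the preference margin, so the bound does not vanish even for a perfect SRS. We then remove them by modeling distractions as interruptions of a preference process with memory $L$. When distractions depend arbitrarily on the user's hidden clean input, a strategy that swaps adjacent items has error $C(O(\epsilon))^\lambda$, under a nondegeneracy condition that holds for almost every model. Distractions may outnumber genuine clicks and change the top item on every input. When distractions depend only on the user and the item, a strategy that repeats items has error $C(O((\epsilon/\sigma)^{1/(2L-1)}))^\lambda$, where $\sigma$ is computed from nine predictions. The constants in this second bound do not depend on $L$ or on the number of items. Lower bounds show that both exponents are optimal for recovering the top item.

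## 1 Introduction

An SRS learns from pairs made of a few consecutive clicks, the *input*, and the click that follows, the *target*. Some clicks do not express the user's preference. A viewer halfway through a trilogy may open an advertised clip and then return to the trilogy. The clip first corrupts a target and then corrupts several inputs.

The DRUT strategy of Sun et al. [1] replaces a target whose score is less than $\beta$ times the best competing score. Their Theorem 2 bounds the probability that the result differs from the user's true top item. This guarantee has two limitations.

(i) It depends on the distances from $\beta$ to two thresholds defined by the unknown preferences and noise. We show that, in general, no $\beta$ is close to both.

(ii) It uses only the distribution of the next click. That distribution cannot separate an item the user wants from an item that often distracts the user.

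The clicks that come afterwards can separate them, because a genuine click changes the user's state and an interruption does not. Two interruptions can therefore be swapped without changing their joint probability, however strongly they depend on the state. Subtracting the predictions for the two orders cancels them exactly. We turn this cancellation into a linear program that recovers the true preference.

**Contributions.**

1. We explain why the threshold terms in [1] persist (Proposition 1).
2. We prove a $C(O(\epsilon))^\lambda$ bound without these terms for state-dependent distractions (Theorem 1). It applies to almost every interruption model with at least three items and any $L$ (Theorem 2).
3. For state-independent distractions, we prove a bound that is free of the catalog size and has an observable condition number (Theorem 3).
4. We prove lower bounds with the same exponents (Theorem 4).

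Our hypotheses are not a subset of those in [1]. We drop the oracle thresholds and the accompanying inequalities on the noise. We add the interruption model, a nondegeneracy condition, and accuracy of the SRS on inputs of length up to $3L$. Section 3.2 shows that a vanishing bound requires some added assumption.

## 2 Related Works

Earlier work falls into three groups.

The *first group* rectifies interaction sequences. The closest result is [1], which describes distractions as interruptions when motivating its method, but whose theorems use only one-step transition probabilities. More recent methods address fake orders [2] or draw on knowledge graphs [3].

The *second group* studies noisy labels in classification. DRUT builds on the likelihood-ratio test of Zheng et al. [4], whose bound also involves distances to oracle thresholds. Progressive correction [5] restricts the noise away from the decision boundary. Zhu et al. [6] allow general instance-dependent noise, and pay an irreducible error on the region where the noisy and clean top labels differ. Our theorems allow that region to be the whole space. Liu et al. [7] identify instance-dependent noise from three independent noisy labels of the same instance, whereas a click is logged once.

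The *third group* uses dependence over time. Hidden Markov models are generically identifiable [8] and can be learned through observable operators [9, 10]. Those operators are recovered only up to a change of basis, which does not preserve their split into genuine and distracted clicks. Deinterleaving [11, 12] separates independent sources, with disjoint alphabets in [12]. Our distractions share the user's items and may react to the user's hidden state.

Several of our tools are borrowed. The operator notation follows [9], Lemma 2 is the usual plug-in argument [13], and proving genericity with polynomials follows [8]. Our backward scorers are analogous to the bridge functions of proximal causal inference [14]. The repeat strategy is related to matrix pencils [15], and the exponent $1/(2L-1)$ has a counterpart in moment matching for finite mixtures [16, 17]. To our knowledge, the two strategies and their rectification bounds are new.

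## 3 Error Bounds for Rectifying Unreliable Targets

### 3.1 Preliminaries

**Problem Statement.** Let $\mathcal V$ be a set of $n$ items. An instance consists of a random user, an observed input $x\in\mathcal V^L$ and an observed target $\tilde v$. All models and predictions may depend on the user, whom we omit from the notation.

Let $\tilde\eta(x)$ be the distribution of the observed target, and let $\eta(x)$ be the true preference. Sort its entries as $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$, let $p_1$ be the top item, and put $\Delta_r=\eta_{(1)}-\eta_{(r)}$. The error of a rectified target $\hat v$ at rank $r\ge2$ is
$$E_r=\mathbb P\big[\eta_{\hat v}(x)\le\eta_{(r)}(x)\big].$$

**Core Assumptions.**

**Assumption 1 (Margin).** *There are $r\ge2$, $C,\lambda>0$ and $\alpha_0\in(0,1]$ such that $\mathbb P[\Delta_r\le\alpha]\le C\alpha^\lambda$ for all $\alpha\in(0,\alpha_0]$.*

Taking $r$ to be the middle rank gives the relaxed Tsybakov condition of [1]. Taking $r=2$ gives the condition of [4]. In that case $E_2=\mathbb P[\hat v\ne p_1]$, the error studied in [1]. We write $\Psi(\alpha)=C\alpha^\lambda$ for $0\le\alpha\le\alpha_0$, and $\Psi(\alpha)=1$ for $\alpha>\alpha_0$.

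**Assumption 2 (Interruptions).** *The hidden state $s\in\mathcal V^L$ lists the last $L$ genuine clicks. In state $s$:*

- *with probability $G(s,v)$, item $v$ is clicked genuinely and the state becomes $sv$, obtained by appending $v$ and dropping the oldest item;*
- *with probability $D(s,v)$, item $v$ is clicked as a distraction and the state stays $s$.*

*For every $s$, $\sum_v[G(s,v)+D(s,v)]=1$ and $\sum_vG(s,v)\ge\gamma>0$. An instance is the first $L+1$ clicks of a window whose initial state has distribution $b_\emptyset$.*

None of $G$, $D$ and $b_\emptyset$ is known. Let $\ell(s)$ be the last item of $s$, and let $e_s$ be the unit row vector at $s$. Define matrices by
$$e_sG_v=G(s,v)e_{sv},\qquad e_sD_v=D(s,v)e_s,\qquad A_v=G_v+D_v.$$
For a word $z$, put $A_z=A_{z_1}\cdots A_{z_{|z|}}$. After a word $h$ of positive probability, the state has distribution $b_h\propto b_\emptyset A_h$, and a continuation $z$ has probability $P(z\mid h)=b_hA_z\mathbf 1$. In particular, $\tilde\eta_v(h)=P(v\mid h)$.

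The true preference is the distribution of the next click given that it is genuine:
$$g_v(x)=b_xG_v\mathbf 1,\qquad \eta_v(x)=\frac{g_v(x)}{\sum_wg_w(x)}.$$
This fits the model $\tilde\eta_v=\sum_w\tau_{wv}\eta_w$ of [1], with the instance-dependent transition probabilities $\tau_{wv}(x)=\mathbb I[w=v]\sum_cg_c(x)+b_xD_v\mathbf 1$. The input $x$ may itself contain distractions.

**From SRS Predictions to $\eta$.** Let $f(h)$ be the probability vector predicted by the SRS. It may be a weighted average over epochs, as in [1]. We assume that
$$|f_v(h)-\tilde\eta_v(h)|\le\epsilon\le1$$
for all users, all items, and all words $h$ of positive probability with $|h|\le3L$. Chaining predictions gives $\hat P(z\mid h)=\prod_if_{z_i}(hz_1\cdots z_{i-1})$.

**Lemma 1.** *If $h$ has positive probability and $|h|+|z|\le3L+1$, then $|\hat P(z\mid h)-P(z\mid h)|\le|z|\epsilon$.*

Both strategies below produce an estimate $\hat g$ of $g$. We clip it at zero, which cannot increase its error. For a chosen $\beta\in(0,1]$, we keep $\tilde v$ if $\hat g_{\tilde v}\ge\beta\max_v\hat g_v$, and otherwise replace it by a maximizer of $\hat g$.

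**Lemma 2.** *Given Assumptions 1 and 2, suppose $|\hat g_v(x)-g_v(x)|\le\delta$ for all $v$, almost surely.*

1. *If $\beta=1$, then $E_r\le\Psi(2\delta/\gamma)$.*
2. *If $0\le\theta<\beta$, then $\mathbb P[\eta_{\hat v}\le\theta\eta_{p_1}]\le\Psi\big(2\delta/(\gamma(\beta-\theta))\big)$.*
3. *If $\beta<1$, then $\mathbb P[\tilde v=p_1,\ \hat v\ne\tilde v]\le\Psi\big(2\delta/(\gamma(1-\beta))\big)$.*

Parts 2 and 3 hold for any $r$, so the relaxed condition of [1] suffices for them. The parameter $\beta$ only sets how readily a target is kept, and need not match any unknown quantity. Theorem 1 is proved in the text, and all other proofs are in the Appendix.

### 3.2 Why the Threshold Terms Persist

Consider the general noise model of [1], with $r$ the middle rank. Put $v_m=\arg\max_{v\ne\tilde v}f_v$ and
$$N_v=\tau_{vv}\eta_{(r)}+\sum_{w\ne v}\tau_{wv}\eta_w.$$
The thresholds in Theorem 2 of [1] are $\beta_1=N_{\tilde v}/f_{v_m}$ and $\beta_2=f_{\tilde v}/N_{v_m}$, and $\xi_i=|\beta-\beta_i|$.

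**Proposition 1.** *Take an instance where both thresholds are defined, $\tilde v=p_1$, and $\eta_{v_m}\ge\eta_{(r)}$. Then every $\beta\in(0,1]$ satisfies*
$$2\epsilon+\xi_1+\xi_2\ \ge\ \tau_{p_1p_1}\Delta_r.$$

The condition on $v_m$ asks only that the best alternative proposed by the SRS be no worse than the median item. The threshold terms can then be small only where the margin is small, and Assumption 1 makes such inputs rare.

Two examples with independent clicks show what any improvement must concede.

- *Some added structure is needed.* Preference $(0.6,0.4)$, with a distraction to the second item one third of the time, produces the same clicks as preference $(0.4,0.6)$ without distractions. Every rule errs with probability at least $1/2$ on one of them, even at $\epsilon=0$. This is the familiar obstruction discussed in [6, 7].
- *Exact recovery needs $r=2$.* The noise-free preferences $(\frac12\pm\epsilon,\frac12\mp\epsilon,0,\dots,0)$ satisfy Assumption 1 for all $r\ge3$ when $\alpha_0<1/2$. Both are $\epsilon$-close to the same $f$, and their instance distributions are within $2(L+1)\epsilon$ in total variation. Every rule therefore misses $p_1$ with probability at least $\frac12-(L+1)\epsilon$ on one of them.

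The second example is why we use the same rank in the error and in the assumption.

### 3.3 Theorems for State-Dependent Distractions

For $v\ne w$, expanding the commutator $[A_v,A_w]=A_vA_w-A_wA_v$ gives
$$\begin{aligned}e_s[A_v,A_w]={}&G(s,v)G(sv,w)\,e_{svw}-G(s,w)G(sw,v)\,e_{swv}\\&+G(s,v)\big[D(sv,w)-D(s,w)\big]e_{sv}\\&-G(s,w)\big[D(sw,v)-D(s,v)\big]e_{sw}.\end{aligned}\tag{1}$$
The term $D(s,v)D(s,w)e_s$ has cancelled, and every remaining state ends in $v$ or $w$.

We use this to learn a *backward scorer* $\phi_c:\mathcal V^L\to\mathbb R$ for each item $c$. It reads the next $L$ clicks and should detect, in expectation, whether the last genuine click was $c$. Its expectation from each state is the column vector
$$y[\phi_c]=\sum_{z\in\mathcal V^L}\phi_c(z)A_z\mathbf 1.$$

Let $\mathcal H$ be a given set of inputs of positive probability. For $h\in\mathcal H$ and $v\ne w$, put $W(z)=P(vwz\mid h)-P(wvz\mid h)$. The *residuals* of a family $\phi=(\phi_c)_{c\in\mathcal V}$ are the numbers
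$$\sum_{z\in\mathcal V^L}W(z)\phi_c(z)\quad(c\notin\{v,w\}),\qquad\sum_{z\in\mathcal V^L}W(z)\big[\phi_v(z)+\phi_w(z)\big]-W(\emptyset),\tag{2}$$
taken over all such $h,v,w$. The *predicted residuals* use $\hat P$ in place of $P$.

**RSW: Rectifying via Swaps.** Among families with $\|\phi_c\|_1\le B$ for all $c$, let $\hat\phi$ minimize the largest absolute predicted residual. This is a linear program. Set
$$\hat g_v(x)=\sum_{z\in\mathcal V^L}\hat P(vz\mid x)\,\hat\phi_v(z).$$

**Assumption 3 (Nondegeneracy).** *A distraction differs from the last genuine click, that is, $D(s,\ell(s))=0$. Let $\mathcal S$ be the set of states visited with positive probability. There are $K,B\ge1$ such that, for every user:*

*(i) each item $v$ has a scorer $\phi_v^\ast$ with $\|\phi_v^\ast\|_1\le B$ and $y[\phi_v^\ast](s)=\mathbb I[\ell(s)=v]$ on $\mathcal S$;*

*(ii) for each $s\in\mathcal S$, with $v=\ell(s)$, at least two items $w\ne v$ admit a representation*
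$$e_s=\sum_{h\in\mathcal H}\nu_h\,b_h[A_v,A_w],\qquad\sum_h|\nu_h|\le K.$$

Part (i) says that future clicks carry information about the last genuine one. Part (ii) says that the swaps are varied enough. The strategy needs to know only the upper bound $B$.

**Theorem 1 (The Upper Bound for RSW).** *Given Assumptions 2 and 3, every item $v$ and every input $x$ of positive probability satisfy*
$$|\hat g_v(x)-g_v(x)|\le25(L+2)KB\epsilon.$$
*If Assumption 1 also holds, all parts of Lemma 2 apply with this $\delta$. In particular, for $\beta=1$,*
$$E_r\le\Psi\!\left(\frac{50(L+2)KB\,\epsilon}{\gamma}\right),$$
*which is $C(O(\epsilon))^\lambda$ as $\epsilon\to0$.*

*Proof.* Put $u=b_h[A_v,A_w]$, so that $W(z)=uA_z\mathbf 1$. The residuals (2) are then
$$u\,y[\phi_c]\qquad\text{and}\qquad u\big(y[\phi_v]+y[\phi_w]-\mathbf 1\big).$$
By (1), $u$ is supported on states of $\mathcal S$ that end in $v$ or $w$. Hence every residual of $\phi^\ast$ is zero.

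By Lemma 1, each value of $W$ is predicted within $\epsilon_1=2(L+2)\epsilon$. For a feasible family, each predicted residual is therefore within $(2B+1)\epsilon_1\le3B\epsilon_1$ of the true one. Since $\phi^\ast$ is feasible, the optimum of the program is at most $3B\epsilon_1$. So every true residual of $\hat\phi$ is at most $6B\epsilon_1$ in absolute value.

Write $y_c=y[\hat\phi_c]$. Fix $s\in\mathcal S$ and let $v=\ell(s)$. For any $c\ne v$, one of the two items in Assumption 3(ii) differs from $c$. Multiplying its representation of $e_s$ by $y_c$ gives
$$|y_c(s)|\le6KB\epsilon_1.$$
Now take either of the two items, say $w$. Multiplying its representation by $y_v+y_w-\mathbf 1$ gives $|y_v(s)+y_w(s)-1|\le6KB\epsilon_1$. Combining this with the previous bound for $c=w$, we obtain
$$\big|y_c(s)-\mathbb I[\ell(s)=c]\big|\le12KB\epsilon_1\qquad\text{for all }c\in\mathcal V,\ s\in\mathcal S.\tag{3}$$

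Finally, fix any $x$ and $v$. The vector $b_xA_v$ is nonnegative, is supported on $\mathcal S$, and has mass at most one. Because $D(s,\ell(s))=0$, its mass on states ending in $v$ is exactly $g_v(x)$. Thus (3) yields
$$|b_xA_vy_v-g_v(x)|\le24(L+2)KB\epsilon.$$
Moreover, $b_xA_vy_v=\sum_zP(vz\mid x)\hat\phi_v(z)$, which is within $(L+1)B\epsilon$ of $\hat g_v(x)$ by Lemma 1. Adding the two errors proves the theorem. ∎

Assumption 3 does not ask the noise to be small, and it rarely fails.

**Theorem 2 (Almost Every Model Is Covered).** *Let $n\ge3$, $L\ge1$ and $\mathcal H=\mathcal V^L$. Let $\Theta$ be the polytope of nonnegative normalized pairs $(G,D)$ with $D(s,\ell(s))=0$. Let $b_\emptyset$ be any fixed distribution, or the stationary one. Then Assumption 3 holds with finite $K$ and $B$ outside a Lebesgue-null subset of $\Theta$.*

### 3.4 Theorems for State-Independent Distractions

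One natural case lies outside Theorem 1. Suppose $D(s,v)=d_v$, where the unknown vector $d$ may vary with the user. The last two terms of (1) then vanish. Instead we use $A_v-d_vI=G_v$. The matrix $G_v^L$ has rank at most one, since $L$ genuine copies of $v$ erase the earlier state.

Choose *probes*: three inputs $h_1,h_2,h_3$ of positive probability and three items $c_1,c_2,c_3$. For an item $v$ and a polynomial $q(t)=\sum_{k<2L}q_kt^k$, define the $3\times3$ matrix
$$\hat T_v(q)_{ij}=\sum_kq_k\,\hat P(v^kc_j\mid h_i),$$
where $v^k$ denotes $k$ copies of $v$. Write $\sigma_k(\cdot)$ for the $k$-th largest singular value.

**RRP: Rectifying via Repeats.** For $a\in[0,1]$, form the $3\times3L$ matrix
$$\hat M_v(a)=\Big[\hat T_v\big((t-a)^L\big),\ \hat T_v\big(t(t-a)^L\big),\ \dots,\ \hat T_v\big(t^{L-1}(t-a)^L\big)\Big].$$
Let $\hat d_v$ minimize $\sigma_2(\hat M_v(a))$ over $a$, and set $\hat g_v(x)=f_v(x)-\hat d_v$.

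**Theorem 3 (The Upper Bound for RRP).** *Given Assumption 2 with $D(s,v)=d_v$, suppose that for every user the matrix $[f_{c_j}(h_i)]$ has smallest singular value at least $\sigma\in(0,1]$. Then every item $v$ and every input $x$ of positive probability satisfy*
$$|\hat g_v(x)-g_v(x)|\le25(\epsilon/\sigma)^{1/(2L-1)}.$$
*If Assumption 1 also holds, all parts of Lemma 2 apply with this $\delta$. In particular, for $\beta=1$,*
$$E_r\le\Psi\!\left(\frac{50}{\gamma}\Big(\frac\epsilon\sigma\Big)^{1/(2L-1)}\right).$$

Assumption 3 is not needed here, and the condition on $\sigma$ can be checked from the predictions. Appendix A.2 shows that $\sigma$ can be taken independent of $n$ when the margin condition holds for each user and no item is too popular.

## 4 The Rectification Framework

**Overview.** An SRS is trained on the unrectified sequences, with inputs of length up to $3L$, and is then frozen. RSW or RRP is run once per user. The resulting $\hat g$ is used to keep or replace each target. The SRS is accessed only through its predictions, so any architecture can be used.

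**Complexity.** The RSW program has $n^{L+1}$ scorer values and $O(|\mathcal H|n^3)$ residuals. Its size is polynomial in the number of entries of $(G,D)$, but exponential in $L$. RRP needs at most $6L$ forward passes and one minimization over $[0,1]$ per item.

## 5 Optimality and Analysis

**Lower Bounds.** A *rectifier* is any possibly randomized rule that sees the whole function $f$, the probes or $\mathcal H$, and the instance.

**Theorem 4 (Both Exponents Are Optimal).** *Let $r=2$, $L\ge1$, $C,\lambda>0$ and $\alpha_0<1$.*

*(a) Let $n\ge4$ and $\gamma<1$. There are $K,B,c_0>0$, depending only on $L,n,\gamma,\alpha_0$, with the following property. For $0<\epsilon\le c_0$, every rectifier has*
$$E_2\ge c_0\min\{1,\ C(c_0\epsilon)^\lambda\}$$
*on some problem satisfying Assumptions 1–3.*

*(b) Let $n\ge5$, $\gamma\le2/3$ and $0<\epsilon\le\sigma\le1/8$. Every rectifier has*
$$E_2\ge\frac12\min\left\{1,\ C\Big(\tfrac1{12}(\epsilon/\sigma)^{1/(2L-1)}\Big)^\lambda\right\}$$
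*on some problem satisfying all hypotheses of Theorem 3.*

Part (b) matches Theorem 3 in $\epsilon$, $\sigma$ and $L$ at once, with $1/12$ in place of $50/\gamma$. It also shows that for $L\ge2$, the interruption model and a bound on $\sigma$ cannot deliver the exponent $\lambda$ uniformly.

**Case Study.** Let $\mathcal V=\mathbb Z_n$ with $n\ge6$, let $L=1$, and let $b_\emptyset$ be uniform. Set $G(s,s+1)=1/3$ and $D(s,s+3)=2/3$, so two thirds of all clicks are distractions.

Here $b_x=\frac13e_x+\frac23e_{x-3}$, so $p_1=x-2$ and $\Delta_2=1/3$. The observed target equals $x$, $x-2$, $x+3$ or $x+1$ with probabilities $4/9$, $2/9$, $2/9$ and $1/9$. With exact predictions, DRUT outputs either the observed target or $x$. Its error is therefore at least $7/9$ for every $\beta\in(0,1]$.

For RSW, the matrices $[e_sA_z\mathbf 1]$ and $[b_h(s)]$ each combine two cyclic shifts with weights $1/3$ and $2/3$. By a geometric series, the rows and columns of their inverses have $\ell_1$ norm at most 3. Equation (1) gives
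$$e_{v-2}[A_v,A_{v-1}]=-\tfrac19e_v,\qquad e_{v-1}[A_v,A_{v+3}]=\tfrac29e_v.$$
Assumption 3 thus holds with $B=3$ and $K=27$. By Theorem 1, RSW with $\beta=1$ makes no error when $\epsilon\le9\cdot10^{-6}$, for every $n\ge6$.

**Limitations.**

- As in [1], $\epsilon$ is a uniform error. Our strategies rely on it for swapped or repeated inputs, which may be rare.
- Theorem 2 gives no bound on $K$ or $B$. They can be large for rare items. For $L\ge2$, Assumption 3(ii) fails in the noise-free case, which only Theorem 3 covers.
- Distractions that influence later clicks fall outside Assumption 2.
- We rectify targets only, and do not improve the guarantee in [1] for deleting input items. We report no experiments.

## 6 Conclusion

The threshold terms in the existing rectification bound cannot be tuned away. When distractions interrupt a sequence without changing the user's state, predictions on swapped or repeated items remove them. The error then vanishes with the prediction error of the SRS, with the optimal exponent in both regimes, even when distractions change the top item on every input.

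## References

[1] Y. Sun, X. Yang, Z. Sun, B. Wang, Y. Wang. Theoretically guaranteed bidirectional data rectification for robust sequential recommendation. *NeurIPS*, 2023.

[2] Q. Qin, Y. Li, H. Wang, C. Wang, R. Zhang, R. Li. Unbiased rectification for sequential recommender systems under fake orders. arXiv:2604.08550, 2026.

[3] Z. Jin, Z. Zhou, Y. Liu, B. Wang, X. Yang. Adapting knowledge graphs for behavior denoising in sequential recommendation. arXiv:2608.21243, 2026.

[4] S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, C. Chen. Error-bounded correction of noisy labels. *ICML*, 2020.

[5] Y. Zhang, S. Zheng, P. Wu, M. Goswami, C. Chen. Learning with feature-dependent label noise: A progressive approach. *ICLR*, 2021.

[6] Y. Zhu, J. Zhang, A. Gangrade, C. Scott. Label noise: Ignorance is bliss. *NeurIPS*, 2024.

[7] Y. Liu, H. Cheng, K. Zhang. Identifiability of label noise transition matrix. *ICML*, 2023.

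[8] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[9] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 2000.

[10] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

[11] T. Batu, S. Guha, S. Kannan. Inferring mixtures of Markov chains. *COLT*, 2004.

[12] G. Seroussi, W. Szpankowski, M. Weinberger. Deinterleaving finite memory processes via penalized maximum likelihood. *IEEE Transactions on Information Theory*, 2012.

[13] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

[14] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

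[15] Y. Hua, T. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1990.

[16] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

[17] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

# Appendix

## A Feasibility of the Nondegeneracy Conditions

### A.1 The Proof of Theorem 2

Consider the following square matrices:

- $O=[e_sA_z\mathbf 1]$, indexed by $s,z\in\mathcal V^L$;
- $Q$, with rows $b_\emptyset A_h$ for $h\in\mathcal V^L$;
- for $v\ne w$, the submatrix $R_{vw}$ of $[A_v,A_w]$ whose rows are the states starting with $v$ or $w$, and whose columns are the states ending in $v$ or $w$.

Suppose all of them are invertible. Applying $O^{-1}$ to the indicator of $\{\ell(s)=v\}$ gives Assumption 3(i). Since $Q$ is invertible, every $h$ has positive probability and the vectors $b_h$ span all row vectors. By (1) and the invertibility of $R_{vw}$, the row space of $[A_v,A_w]$ is exactly $\operatorname{span}\{e_s:\ell(s)\in\{v,w\}\}$. So all $n-1\ge2$ items $w\ne v$ admit the representation in Assumption 3(ii).

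For fixed $b_\emptyset$, each determinant is a polynomial on $\Theta$. It suffices to find, for each one, a point where it is nonzero.

*For $O$*, take $D=0$ and $G(s,v)=\mathbb I[v=s_1]$. The next $L$ clicks spell out $s$, so $O=I$.

*For $Q$*, take $D=0$ and $G=1/n$. Then $Q=n^{-L}I$ for any $b_\emptyset$.

*For $R_{vw}$*, take $G(s,v)=\mu\mathbb I[s_1=w]$ and $G(s,w)=\mu\mathbb I[s_1=v]$. Give $D(\cdot,w)$ small, distinct, positive values on the states not ending in $w$, and do likewise for $D(\cdot,v)$. Assign the remaining probability to genuine clicks on other items.

If $s=(w,s')$ with $s'\in\mathcal V^{L-1}$, then (1) shows that row $s$ is
$$\mu\big[D(sv,w)-D(s,w)\big]e_{(s',v)}+O(\mu^2).$$
The bracket is nonzero, because $sv\ne s$ and $sv$ does not end in $w$. Symmetrically, row $(v,s')$ is a nonzero multiple of $\mu e_{(s',w)}$, up to $O(\mu^2)$. Hence $R_{vw}$ is invertible for small $\mu>0$.

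Finally, where all entries of $G$ are positive, the state chain is irreducible and its stationary distribution is a rational function of $(G,D)$. With this choice of $b_\emptyset$, $\det Q$ is a rational function that is nonzero at the point used above. Its zero set is again null. ∎

### A.2 The Margin Condition Supplies Probes

**Proposition 2.** *Given Assumption 2, fix a user for whom $\mathbb P[\Delta_r>\alpha]\ge1/2$, and for whom each item is the target with probability at most $\gamma\alpha/24$. Then there are probes with $\sigma_3([f_{c_j}(h_i)])\ge\gamma\alpha/2-3\epsilon$.*

If Assumption 1 holds for this user, the first hypothesis holds with $\alpha=\min\{\alpha_0,(2C)^{-1/\lambda}\}$.

*Proof.* Draw $h_1,h_2,h_3$ independently from the input distribution conditioned on $\Delta_r>\alpha$. Let $c_i$ be the true top item at $h_i$. The diagonal entries of $[\tilde\eta_{c_j}(h_i)]$ are at least $\gamma\alpha$.

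For $i\ne j$, the input $h_i$ is independent of $c_j$, and conditioning at most doubles probabilities. Each off-diagonal entry therefore has mean at most $\gamma\alpha/12$. For some draw, the six entries sum to at most $\gamma\alpha/2$. This sum bounds the spectral norm of the off-diagonal part, so the smallest singular value is at least $\gamma\alpha/2$. Replacing $\tilde\eta$ by $f$ changes the matrix by at most $3\epsilon$ in spectral norm. ∎

## B Proofs of the Remaining Results

### B.1 The Proof of Lemma 1

Replace the factors of $\hat P(z\mid h)$ by the true ones, from left to right. The $i$-th replacement changes the product by at most $P(z_1\cdots z_{i-1}\mid h)\,\epsilon\le\epsilon$. Once a true prefix has probability zero, later replacements change nothing. So only predictions at words of positive probability matter. ∎

### B.2 The Proof of Lemma 2

The vector $g$ equals $\eta$ times a factor of at least $\gamma$. The rule always ensures $\hat g_{\hat v}\ge\beta\hat g_{p_1}$, and hence
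$$g_{\hat v}\ge\beta g_{p_1}-2\delta.$$

1. If $\beta=1$ and $\eta_{\hat v}\le\eta_{(r)}$, then $\gamma\Delta_r\le g_{p_1}-g_{\hat v}\le2\delta$.
2. If $\eta_{\hat v}\le\theta\eta_{p_1}$, then $(\beta-\theta)g_{p_1}\le2\delta$.
3. If the target $p_1$ is replaced, then $g_{p_1}-\delta<\beta(g_{p_1}+\delta)$, so $(1-\beta)g_{p_1}\le2\delta$.

In the last two cases, use $g_{p_1}\ge\gamma\Delta_r$. Assumption 1 then gives each bound. ∎

### B.3 The Proof of Proposition 1

We have $N_v=\tilde\eta_v-\tau_{vv}(\eta_v-\eta_{(r)})$. Thus $N_{v_m}\le\tilde\eta_{v_m}$, and so $f_{p_1}=\beta_2N_{v_m}\le(\beta+\xi_2)\tilde\eta_{v_m}$. It follows that
$$\begin{aligned}\tau_{p_1p_1}\Delta_r&=\tilde\eta_{p_1}-\beta_1f_{v_m}\\&\le\epsilon+(\beta+\xi_2)\tilde\eta_{v_m}-(\beta-\xi_1)f_{v_m}\\&\le2\epsilon+\xi_1+\xi_2.\qquad∎\end{aligned}$$

### B.4 The Proof of Theorem 3

Fix $v$ and drop it from the subscripts of $d,\hat d,\hat T,\hat M$. Let $T$ and $M$ be defined with $P$ in place of $\hat P$.

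The vector $b_{h_i}G_v^L$ is a multiple $\pi_ie_{v^L}$ of the unit vector at the state $v^L$. Hence
$$T\big(t^k(t-d)^L\big)_{ij}=b_{h_i}G_v^LA_v^kA_{c_j}\mathbf 1=\pi_i\cdot e_{v^L}A_v^kA_{c_j}\mathbf 1,$$
so $M(d)$ has rank at most one.

The coefficients of $t^k(t-d)^L$ have $\ell_1$ norm at most $2^L$. By Lemma 1, each of the $9L$ entries of $\hat M(d)-M(d)$ is at most $2^{L+1}L\epsilon$ in absolute value. Bounding the spectral norm by the Frobenius norm gives
$$\sigma_2(\hat M(\hat d))\le\sigma_2(\hat M(d))\le J:=6\cdot2^LL^{3/2}\epsilon.$$

Now expand $\big((t-d)+(\hat d-t)\big)^{2L-1}$ by the binomial theorem. Each term contains one of the two factors at least $L$ times, so
$$(\hat d-d)^{2L-1}=(t-d)^Lq(t)+(t-\hat d)^L\hat q(t).\tag{4}$$
Each of $q$ and $\hat q$ is a combination of products of $L-1$ linear factors, with binomial weights summing to $2^{2L-2}$. Their coefficient vectors therefore have $\ell_1$ norm at most $2^{3L-3}$.

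Identifying $q$ with its coefficient vector, we have $\hat T((t-d)^Lq)=\hat M(d)(q\otimes I_3)$. The second singular value of this matrix is at most $2^{3L-3}J$, and the same holds for the other term of (4).

Apply the linear map $\hat T$ to (4). Use $\hat T(1)=[f_{c_j}(h_i)]$ and Weyl's inequality $\sigma_3(X+Y)\le\sigma_2(X)+\sigma_2(Y)$. This gives
$$\sigma|\hat d-d|^{2L-1}\le2^{3L-2}J=6L^{3/2}\,4^{2L-1}\epsilon\le24^{2L-1}\epsilon.$$
Finally, $g_v=\tilde\eta_v-d$ and $\epsilon\le(\epsilon/\sigma)^{1/(2L-1)}$. Therefore
$$|\hat g_v-g_v|\le\epsilon+|\hat d-d|\le25(\epsilon/\sigma)^{1/(2L-1)}.\qquad∎$$

### B.5 The Proof of Theorem 4

Each part uses two problems with the same $f$ and two users. The *easy* user is the same in both problems, is predicted exactly, and has all margins above $\alpha_0$. The *hard* user has all margins at least $\delta$ and is drawn with probability $\min\{1,C\delta^\lambda\}$. Assumption 1 then holds in both problems.

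**Part (a).** Fix distinct items $a,a',c$. Put $s_0=c^L$, $b_\emptyset=e_{s_0}$ and $\mathcal H=\mathcal V^L$. Let $\Theta_0$ be the slice of $\Theta$ on which $G(s_0,a)=G(s_0,a')$.

No determinant in A.1 vanishes identically on $\Theta_0$. The points used for $O$ and $Q$ already lie in it. The point used for $R_{vw}$ can be placed in it as follows.

- If $\{v,w\}=\{a,a'\}$, both entries at $s_0$ are zero.
- If exactly one of $a,a'$ lies in $\{v,w\}$, set the other entry equal to it and give the remaining probability to a fourth item.
- If neither does, split the remaining probability equally between $a$ and $a'$.

So the models with all determinants nonzero are dense in $\Theta_0$.

Take a noise-free model with all entries of $G$ positive, in which $a$ and $a'$ tie strictly above the other items at $s_0$, and every other state has a unique top item. Choose a *base model* in $\Theta_0$ close to it, with all determinants nonzero. By continuity, it can be chosen so that $G$ is positive, the genuine rate exceeds $\gamma$, the tie at $s_0$ is still on top, and every input other than $s_0$ has a positive margin. The input $s_0$ leaves the state at $s_0$ with certainty.

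Define the two hard users by adding $\pm\delta$ to $G(s_0,a)$ and $\mp\delta$ to $G(s_0,a')$. Let $f$ be the prediction of the base model. Near the base model, the inverses in A.1 are continuous, so one pair $K,B$ works throughout a neighborhood. The predictions on words of length at most $3L$ are smooth there. Hence, with $\delta=c_1\epsilon$ for a small constant $c_1$ and for small $\epsilon$, both models are $\epsilon$-close to $f$ and have all margins at least $\delta$.

For the easy user, Theorem 2 provides a nondegenerate model close to a noise-free model with positive $G$ and all margins above $\alpha_0$. Enlarge $K$ and $B$ to cover it.

For both hard users, the input $s_0$ has the same probability $\pi=G(s_0,c)^L>0$. On this input their top items differ, while their target distributions are $2\delta$ apart in total variation. The two error probabilities of any rectifier on the hard user therefore sum to at least $\pi(1-2\delta)$. Multiplying by the probability of that user and taking $c_0$ small proves (a).

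**Part (b).** Put
$$\delta=\tfrac1{12}(\epsilon/\sigma)^{1/(2L-1)},\qquad p_\pm=\tfrac12\pm2\delta,\qquad t_\pm=1-p_\pm.$$
Then $\delta\le1/12$ and $p_\pm,t_\pm\in[1/3,2/3]$. For $0\le j<L$, define
$$\omega_j=\binom{2L-2-j}{L-1}\Big/\binom{2L-2}{L-1},\qquad\kappa_j^\pm=\omega_j\Big(\frac{t_\mp-t_\pm}{p_\pm}\Big)^j.$$
We have $\kappa_0^\pm=1$ and $|\kappa_j^\pm|\le(12\delta)^j\le1$.

*The models.* The hard users click only five items $a,a',c_1,c_2,c_3$, and start in the state $(a')^L$. The only distraction is $a$. In every state, set
$$d_a=t_\pm/2,\qquad G(s,a)=p_\pm/2=\tfrac14\pm\delta,\qquad G(s,a')=\tfrac14.$$
If $s$ ends in $c_ia^j$ with $0\le j<L$, set
$$G(s,c_l)=\tfrac1{12}+\sigma\kappa_j^\pm\big(\mathbb I[i=l]-\tfrac13\big).$$
Otherwise set $G(s,c_l)=1/12$. These three entries lie in $[0,1/6]$ and sum to $1/4$. Both models are therefore valid, with genuine rate at least $2/3$. On every input, the top item is $a$ in the $+$ model and $a'$ in the $-$ model, with margin at least $\delta$.

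*Their predictions.* In both models, $a$ is always observed with probability $1/2$ and $a'$ with probability $1/4$. After a word ending in $c_ia^k$, the number of genuine clicks in the final run of $a$'s is $\mathrm{Binomial}(k,p_\pm)$. So $c_l$ comes next with probability $\frac1{12}+\sigma m_\pm(k)(\mathbb I[i=l]-\frac13)$, where
$$m_\pm(k)=\sum_{j<L}\omega_j(t_\mp-t_\pm)^j\binom kjt_\pm^{k-j}.$$
After any other word, $c_l$ has probability $1/12$.

Let $Z_k$ be the divided difference of $\zeta\mapsto\zeta^k$ at the nodes $t_+$ and $t_-$, each repeated $L$ times. It equals the sum of the two residues of $\zeta^k/[(\zeta-t_+)^L(\zeta-t_-)^L]$. The residue at $t_+$ is
$$\sum_{j<L}\binom kjt_+^{k-j}\,\frac{(-1)^{L-1-j}\binom{2L-2-j}{L-1}}{(t_+-t_-)^{2L-1-j}}=\Lambda\,m_+(k),\qquad\Lambda=\frac{(-1)^{L-1}\binom{2L-2}{L-1}}{(t_+-t_-)^{2L-1}}.$$
By symmetry, the residue at $t_-$ is $-\Lambda m_-(k)$. Thus $m_+(k)-m_-(k)=Z_k/\Lambda$.

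If $k<2L-1$, then $Z_k=0$. Otherwise, the mean value theorem for divided differences gives some $\zeta\in[1/3,2/3]$ with
$$0\le Z_k=\binom k{2L-1}\zeta^{k-2L+1}\le(1-\zeta)^{-(2L-1)}\le3^{2L-1}.$$
The middle inequality holds because a binomial probability is at most one. Since $|t_+-t_-|=4\delta$, we obtain
$$|m_+(k)-m_-(k)|\le(12\delta)^{2L-1}=\epsilon/\sigma\qquad\text{for every }k.$$
So the prediction $f$ of the $+$ model is $\epsilon$-close to both models, on inputs of every length.

*The probes.* With $h_i=c_i^L$, the matrix $[f_{c_j}(h_i)]$ equals $\sigma I+(\frac1{12}-\frac\sigma3)\mathbf 1\mathbf 1^\top$. Its singular values are $1/4,\sigma,\sigma$. The easy user cycles through $c_1,c_2,c_3$ without distractions, from a uniformly random phase. This user has margin one, and the probe matrix is a permutation matrix.

*The error.* Within an instance, every run $c_ia^k$ that precedes a click has $k\le L-1<2L-1$. The two problems therefore have identical instance distributions, as well as the same $f$ and the same probes. Their top items differ on every input of the hard user. In one of the two problems, any rectifier errs on that user with probability at least $1/2$, which proves (b). ∎
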